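# The Number of Solves Needed to Restore a Maximum Volume Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis preconditioner for the linear programming interior point method has $\rho$-maximum volume when no entry of its scaled tableau exceeds $\rho$ in magnitude. For an $m\times n$ constraint matrix, forming the tableau takes $p=\min\{m,n-m\}$ solves with the basis matrix. This paper determines, up to logarithmic factors, how many of them can be saved by a method that sees the data only through solves and changes the basis by column exchanges.

For $1\le\rho\le\sqrt p/\log_2p$, every such randomized method needs $\Omega(\sqrt p/\rho)$ solves and exchanges. This holds even if the starting basis is at most one exchange away from a basis of globally largest volume. A deterministic method needs $p$ solves. For $\rho\ge2$, a randomized method is given that reaches a $\rho$-maximum volume basis with high probability in $O((1+\sqrt p/\rho+N)\log n)$ solves. Here $N$ is its number of exchanges, and these increase the volume by a factor of at least $1.5^N$. Arithmetic is exact, and other operations are not counted.

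## 1 Introduction

Each iteration of an interior point method for linear programming requires the solution of

$$AD^2A^T\Delta y=r, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $D$ is diagonal and positive definite. Schork and Gondzio [17] precondition (1) with a basis $\mathcal B$ whose scaled tableau

$$T=D_{\mathcal B}^{-1}A_{\mathcal B}^{-1}A_{\mathcal N}D_{\mathcal N}$$

satisfies $|T|\le\rho$, where $\mathcal N$ is the nonbasic set. This is the maximum volume criterion of [11], and it bounds the condition number by $1+\rho^2m(n-m)$.

When $D$ changes, the criterion has to be restored. The algorithm in [17] does so by computing all of $T$, and its authors conclude that an implementation depends on locating the large entries more cheaply. Their later solver [18] uses a heuristic for this purpose. Heuristics for the largest entry of an implicitly given matrix are also studied in [13]. The identification of a local maximum volume submatrix without transposed products is considered in [12].

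Standard tools leave the cost of the task undetermined between a constant and $p=\min\{m,n-m\}$ solves. A random sketch with $s$ products estimates an entry with an error proportional to the norm of its column divided by $\sqrt s$ [5]. For constant $\rho$ this saves nothing in the worst case. In the other direction, an entry hidden in Gaussian noise is hard to find [2], but a Gaussian tableau belongs to a basis whose volume is very far from the largest. If the noise is scaled down until the volume is nearly the largest, the hidden entry stands out. Yet a basis of nearly largest volume is what one hopes to inherit from the previous iteration.

This paper shows that the cost in that situation is $\sqrt p$, for constant $\rho>1$ and up to a factor $\log n$. It concerns methods that learn about the data only from solves with the current basis and that pay for each exchange. Section 4 proves the lower bound, which allows adaptive and randomized choices and exact arithmetic. Section 5 attains it.

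The lower bound uses a tableau drawn from the matrix $t$ distribution [9]. Its minors are small, and yet no short sequence of products can filter it out. The idea of using an ensemble whose conditional law stays explicit is taken from [4], and the averaging over the hidden position from [2]. See [6, 8] for recent lower bounds on matrix-vector products for other problems.

The algorithm removes a low rank part and sketches the rest, as is done for traces and diagonals in [15, 3]. The low rank part comes from randomized column pivoting [10]. When the pivoting fails to finish quickly, it reveals a large minor, and the algorithm uses that minor to increase the volume. Links between minors and singular values of this kind are familiar from discrepancy theory [14].

Throughout, $e_i$ is a unit vector, $M_j$ is a column of $M$, and $M_{RJ}$ is the submatrix with rows $R$ and columns $J$. Inequalities such as $|M|\le\rho$ hold entry by entry. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A Gaussian matrix has independent standard normal entries.

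## 2 Background

The volume of a basis is $|\det A_{\mathcal B}D_{\mathcal B}|$. Let $R$ and $J$ be equally large sets of rows and columns of $T$, with complements $\bar R$ and $\bar J$. Exchanging the basic indices $R$ for the nonbasic indices $J$ multiplies the volume by $|\det T_{RJ}|$. If this number is not zero, the new scaled tableau is

$$\begin{bmatrix}T_{RJ}^{-1}&T_{RJ}^{-1}T_{R\bar J}\\-T_{\bar RJ}T_{RJ}^{-1}&T_{\bar R\bar J}-K\end{bmatrix},\qquad K=T_{\bar RJ}T_{RJ}^{-1}T_{R\bar J}. \tag{2}$$

A basis has *$\rho$-maximum volume* if $|T|\le\rho$. Its *volume gap* is the natural logarithm of the ratio of the largest volume of any basis to its own volume. Equivalently, it is the logarithm of the largest absolute minor of $T$, the empty minor being 1.

**Definition 2.1.** *A* solve *is a product $Tv$ or $T^Tu$ with the scaled tableau of the current basis and an arbitrary vector. An* update *exchanges one basic for one nonbasic index at a nonzero pivot. Solves and updates are called* steps*. A* method *receives $m$, $n$, $\rho$ and a starting basis, and obtains information about the data only from solves. It may use random numbers and any amount of other computation. It* succeeds *if its final basis has $\rho$-maximum volume.*

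A solve in this sense consists of one linear system with $A_{\mathcal B}$ or $A_{\mathcal B}^T$ and one product with $A_{\mathcal N}$ or $A_{\mathcal N}^T$. The task can always be done in $2p$ steps: form $T$ by $p$ solves, select a final basis, and reach it by at most $p$ updates. Without random numbers, none of these solves can be saved.

**Lemma 2.2.** *Let $\rho\ge1$. A deterministic method that succeeds whenever the starting tableau has rank at most one makes at least $p$ solves on the zero tableau.*

*Proof.* On $T=0$ no update is possible. If fewer than $p$ solves are made, there are nonzero vectors $u$ and $v$ orthogonal to all vectors used on the left and on the right, respectively. Scale them so that the largest absolute entry of $uv^T$ is $4\rho$. The method behaves identically on $T=uv^T$ and fails. □

In this example a single update gives the globally largest volume, because all minors of order two or more vanish.

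## 3 A Random Tableau

Fix an integer $\nu\ge3$. For a matrix $M$ with $a$ rows and $b$ columns let

$$\psi(M)=\det(I+MM^T)=\det(I+M^TM),\qquad w(M)=\psi(M)^{-(\nu+a+b-1)/2},$$

with $\psi=1$ for an empty matrix. A random matrix whose density is proportional to $w$ has the *matrix $t$ distribution*. The function $w$ is unchanged by transposition and by orthogonal transformations on either side. The following property is classical [9]. A proof is included because its exact form is needed.

**Lemma 3.1.** *Let $Z$ have the matrix $t$ distribution. Let $X$ be its first $a$ rows, $Y$ its first $b$ columns and $C$ their common block. The joint density of these entries is proportional to $w(X)w(Y)/w(C)$.*

*Proof.* Let $Z$ have $d$ rows. The claim is trivial if $Y=Z$, and we proceed by downward induction on $b$. Let $y=(y_1,y_2)$ be column $b+1$, with $y_1\in\mathbb R^a$, and let $H=I+YY^T$. Then

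$$\psi([Y\ y])=\psi(Y)\,(1+y^TH^{-1}y). \tag{3}$$

The leading $a\times a$ block of $H$ is $I+CC^T$. Completing the square gives

$$1+y^TH^{-1}y=s+(y_2-y_2^*)^TH'(y_2-y_2^*),$$

where $y_2^*$ does not depend on $y_2$, the matrix $H'$ is the trailing block of $H^{-1}$, and

$$s=1+y_1^T(I+CC^T)^{-1}y_1=\frac{\psi([C\ y_1])}{\psi(C)},\qquad \det H'=\frac{\psi(C)}{\psi(Y)}.$$

Therefore

$$\int w([Y\ y])\,dy_2\ \propto\ \psi(Y)^{-(\nu+d+b)/2}(\det H')^{-1/2}s^{-(\nu+a+b)/2}=\frac{w(Y)\,w([C\ y_1])}{w(C)}.$$

Multiplying by $w(X)/w([C\ y_1])$ completes the induction step. □

The cases $a=0$ and $b=0$ show that every submatrix again has the matrix $t$ distribution with the same $\nu$. From now on $Z$ is a $p\times p$ matrix with this distribution, and $h=\lceil\log_2p\rceil+3$.

**Lemma 3.2.** *Let $\nu\ge4h$. Each of the following holds with probability at least $62/63$:*

*(i) for all $t$, every minor of $Z$ of order $t$ is at most $2^t$ in magnitude;*

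*(ii) $|Z|\le4\sqrt{h/\nu}$.*

*Proof.* A $t\times t$ submatrix $S$ is distributed as $W^{-1/2}G$, where $G$ is Gaussian and $W$ is an independent standard Wishart matrix with $\nu+t-1$ degrees of freedom [9]. By the Bartlett decomposition [16, Section 3.2], $(\det S)^2$ is distributed as $\prod_{l=1}^t\chi^2_l/\chi^2_{\nu+l-1}$ with independent variables. Hence

$$\mathbb E(\det S)^{2h}=\prod_{l=1}^t\prod_{i=1}^h\frac{l+2i-2}{\nu+l-1-2i}\le1.$$

Markov's inequality gives $\Pr(|\det S|>2^t)\le4^{-ht}\le(64p^2)^{-t}$. There are at most $p^{2t}$ such submatrices, and summing over $t\ge1$ proves (i).

For $t=1$ the product is at most $(4h/\nu)^h$. An entry thus violates (ii) with probability at most $4^{-h}\le1/(64p^2)$. □

We now study what products reveal about $Z$. Let $1\le k\le p/2$. A *$k$-test* is a deterministic measurable rule that makes at most $k$ products with a matrix and at most $k$ with its transpose, and then answers yes or no. Each vector and each choice of side may depend on earlier results.

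By orthogonalizing, and by adding products if necessary, we may assume that the test uses exactly $k$ orthonormal vectors on each side. At any stage let $U\in\mathbb R^{p\times a}$ and $V\in\mathbb R^{p\times b}$ hold the left and right vectors used so far. The test then knows

$$X=U^TZ,\qquad Y=ZV,\qquad C=U^TZV.$$

A new product $Zv$ reveals the coordinates of $Z$ along the matrices $uv^T$, where $u$ runs through an orthonormal basis of the complement of the range of $U$. Transposed products are analogous. The observations are therefore coordinates of $Z$ along orthonormal directions, each determined by the earlier observations.

Apply Fubini's theorem to one coordinate at a time. It shows that, for any random matrix with a density, the density of the observations is the integral of that density over the affine space of matrices consistent with them. By Lemma 3.1 and orthogonal invariance, for $Z$ this integral is

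$$c_{ab}\,w(X)w(Y)/w(C), \tag{4}$$

where $c_{ab}$ depends only on $a$, $b$, $p$ and $\nu$.

To see a hidden entry, a test needs unit vectors on which $Z$ is small. The next lemma limits how well they can be found.

**Lemma 3.3.** *At the end of a $k$-test applied to $Z$, both $\operatorname{tr}(I+Y^TY)^{-1}$ and $\operatorname{tr}(I+XX^T)^{-1}$ have expectation at most $k(\nu+4k)/p$.*

*Proof.* By symmetry it suffices to treat $Y$. The trace starts at zero and changes only when a column $y=Zv$ is appended to $Y$. Condition on everything observed before such a product, and put

$$\eta=(I+YY^T)^{-1/2}y,\qquad F=Y^T(I+YY^T)^{-1/2}.$$

The singular values of $F$ are below 1, so $\|F\|_F^2\le b$. The formula for the inverse of a bordered matrix shows that the trace grows by

$$\frac{1+\|(I+Y^TY)^{-1}Y^Ty\|^2}{1+y^T(I+YY^T)^{-1}y}=\frac{1+\|F\eta\|^2}{1+\|\eta\|^2}. \tag{5}$$

The vector $U^Ty=Xv$ is already known. Hence $\eta=\eta_0+\zeta$, where $\zeta$ ranges over a fixed subspace of dimension $p-a$ and $\eta_0$ is fixed and orthogonal to that subspace. By (3) and (4), the density of $\zeta$ is proportional to

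$$(s_0+\|\zeta\|^2)^{-(\nu+p+b)/2},\qquad s_0=1+\|\eta_0\|^2.$$

This density is spherically symmetric, so the cross term in $\|F\eta_0+F\zeta\|^2$ contributes nothing to the expectation of (5). Since $\|F\eta_0\|\le\|\eta_0\|$, that expectation is at most

$$\mathbb E\frac{s_0}{s_0+\|\zeta\|^2}+\mathbb E\frac{\|F\zeta\|^2}{\|\zeta\|^2}\le\frac{\nu+a+b}{\nu+p+b}+\frac b{p-a}\le\frac{\nu+4k}p.$$

The first term was evaluated from $\int_{\mathbb R^d}(1+\|\zeta\|^2)^{-x}d\zeta=\pi^{d/2}\Gamma(x-d/2)/\Gamma(x)$. Summing over the $k$ columns proves the claim. □

**Lemma 3.4.** *Let $\nu\le p/2$ and $\sigma>0$. Let $Z'=Z\pm\sigma e_ie_j^T$, where $i$, $j$ and the sign are uniformly random and independent of each other and of $Z$. The probabilities that a $k$-test answers yes on $Z$ and on $Z'$ differ by at most*

$$3\sigma^2k(\nu+4k)/p.$$

*Proof.* For a matrix $M$ and vectors $u,v$ let

$$\alpha=u^T(I+MM^T)^{-1}u,\quad\beta=v^T(I+M^TM)^{-1}v,\quad\gamma=u^T(I+MM^T)^{-1}Mv.$$

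We have $\psi(M)=\det\begin{bmatrix}I&M\\-M^T&I\end{bmatrix}$. The determinant formula for a rank two change of this block matrix gives

$$\phi_\pm:=\frac{\psi(M\pm\sigma uv^T)}{\psi(M)}=(1\pm\sigma\gamma)^2+\sigma^2\alpha\beta.$$

Consequently

$$|1-\sigma^2\gamma^2|\le\sqrt{\phi_+\phi_-}\le1+\sigma^2\omega,\qquad\omega=\gamma^2+\alpha\beta. \tag{6}$$

Fix a complete list of observations, which determines $U,V,X,Y,C$. Let $L_{ij}^\pm$ be its density under $Z\pm\sigma e_ie_j^T$ divided by its density under $Z$. The former density is obtained from (4) by subtracting the shift from $X$, $Y$ and $C$. We can thus apply (6) to the triples

$$(M,u,v)=(X,\ U^Te_i,\ e_j),\qquad(Y,\ e_i,\ V^Te_j),\qquad(C,\ U^Te_i,\ V^Te_j),$$

whose quantities are marked by subscripts. The exponents in (4) are $\lambda_0=(\nu+2k-1)/2\ge1$ and $\lambda_1=(\nu+p+k-1)/2\le p$. Then

$$\begin{aligned}\frac{L_{ij}^++L_{ij}^-}2\ge\sqrt{L_{ij}^+L_{ij}^-}&\ge|1-\sigma^2\gamma_C^2|^{\lambda_0}(1+\sigma^2\omega_X)^{-\lambda_1}(1+\sigma^2\omega_Y)^{-\lambda_1}\\&\ge1-\sigma^2(\lambda_0\gamma_C^2+p\,\omega_X+p\,\omega_Y).\end{aligned} \tag{7}$$

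The last step uses Bernoulli's inequality for each factor, together with $\prod\max\{0,1-x_l\}\ge1-\sum x_l$ for $x_l\ge0$.

Let $\tau_X$ and $\tau_Y$ be the traces in Lemma 3.3. Since $V$ has orthonormal columns,

$$\sum_{i,j}\omega_Y=\|(I+YY^T)^{-1}Y\|_F^2+\tau_Y\operatorname{tr}(I+YY^T)^{-1}\le(1+p)\tau_Y.$$

In the same way $\sum_{i,j}\omega_X\le(1+p)\tau_X$, and $\sum_{i,j}\gamma_C^2=\|(I+CC^T)^{-1}C\|_F^2\le k/4$.

The likelihood ratio $L$ of $Z'$ against $Z$ is the average of the left side of (7) over $i$ and $j$. The two probabilities differ by at most $\mathbb E\max\{0,1-L\}$, where the expectation is taken under $Z$. By Lemma 3.3 this is at most

$$\frac{\sigma^2}{p^2}\left(\frac{\lambda_0k}4+2(p+1)k(\nu+4k)\right)\le\frac{3\sigma^2k(\nu+4k)}p.\qquad\square$$

## 4 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for $p=\min\{m,n-m\}\ge128$ and $\rho\ge1$. Suppose that a method takes at most $k$ steps and succeeds with probability at least $2/3$ on every input of the class described.*

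*(i) Let the class consist of the inputs whose starting basis has volume gap at most $\ln5\rho$ and is at most one update away from a basis of globally largest volume. If $\rho\le\sqrt p/\log_2p$, then*

$$k\ge c\sqrt p/\rho.$$

*(ii) Let the class consist of the inputs whose starting basis is at most one update away from a $\rho$-maximum volume basis. Then $k\ge cp/\log_2p$.*

Part (i) is the main result. Part (ii) is close to the Gaussian bound of [2]. It is included because it shows that the volume gap matters even when only one update is needed.

*Proof.* We may assume $k\le p/2$, and clearly $k\ge1$. Take $D=I$ and $A=[I\ \ T^0]$, with the unit columns as the starting basis. The matrix $T^0$ is zero outside a $p\times p$ block. That block is either $\kappa Z$ (the *plain* input) or $\kappa Z\pm4\rho\,e_ie_j^T$ with random position and sign (the *spiked* input). This is the setting of Lemma 3.4 with $\sigma=4\rho/\kappa$. The parameters are

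$$\begin{aligned}\text{(i)}\quad&\nu=4h,&&\kappa=1/4,&&\sigma=16\rho,\\\text{(ii)}\quad&\nu=\lfloor p/2\rfloor,&&\kappa=\tfrac\rho8\sqrt{\nu/h},&&\sigma=32\sqrt{h/\nu}.\end{aligned}$$

Both choices satisfy $4h\le\nu\le p/2$. Call $Z$ *good* if the corresponding part of Lemma 3.2 holds. In either case a good $Z$ has $|\kappa Z|\le\rho/2$.

We first check that a good $Z$ gives inputs in the class. In case (i), the minors of order $t$ of $\kappa Z$ are at most $2^{-t}$ in magnitude, so the starting basis of the plain input has the largest volume. In the spiked input, entry $(i,j)$ has magnitude between $4\rho-\frac12$ and $4\rho+\frac12$. By cofactor expansion, a minor of order $t\ge2$ has magnitude at most $2^{-t}+4\rho\,2^{1-t}\le2\rho+\frac14$. The update at $(i,j)$ therefore gives the largest volume, and the gap is at most $\ln5\rho$.

In case (ii), the starting basis of the plain input has $\rho$-maximum volume. In the spiked input, entry $(i,j)$ has magnitude at least $7\rho/2$. By (2), all entries are at most $\rho/2+\rho/14$ in magnitude after the update at $(i,j)$.

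Next, fix the random numbers of the method and simulate it by a $k$-test. When an index of the starting basis leaves the basis, fetch its row of $T^0$. When any other index enters, fetch its column. If the current basis differs from the starting basis by $(R,J)$, then everything in (2) is known except $T^0_{\bar R\bar J}$. A solve can thus be answered with one product with $T^0$ or its transpose. Each step costs at most one product on each side. The simulation is stopped after $k$ steps, or before an update at a zero pivot.

Let $R$, $J$ and $K$ belong to the final basis, with $K=0$ if $R$ is empty. The test answers yes if and only if at least one of the following holds:

- an entry of $T^0$ in a row of $R$ or a column of $J$ exceeds $\rho/2$ in magnitude;
- an entry of $K$ exceeds $3\rho/2$ in magnitude.

Suppose that $Z$ is good and the method succeeds, so that $|T^0_{\bar R\bar J}-K|\le\rho$. On the plain input neither condition holds. On the spiked input the first holds if $i\in R$ or $j\in J$. Otherwise $|K_{ij}|\ge7\rho/2-\rho$, and the second holds.

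Averaged over the random numbers, the probabilities of yes on the two inputs therefore differ by at least $2\cdot\frac23\cdot\frac{62}{63}-1>\frac14$. Lemma 3.4 holds for every choice of the random numbers, so

$$12\,\sigma^2k(\nu+4k)\ge p. \tag{8}$$

In case (i) put $x=\sqrt p/\rho$. Then $h\le2\log_2p\le2x$, and (8) reads $k(k+h)\ge x^2/12288$. Either $k>x$, or $k+h\le3x$ and hence $k\ge x/36864$. In case (ii) we have $\nu+4k\le6\nu$, and (8) gives $k\ge p/(73728\,h)$. □

The same simulation covers products with $A$ or $A^T$, and linear systems with the current basis matrix and arbitrary right-hand sides. Allowing these as steps does not affect the theorem.

The inputs also occur on central paths. With right-hand side $A\mathbf 1$ and cost vector $\mathbf 1$, the point $x=z=\mathbf 1$, $y=0$ is central and has $D=I$. Disclosing that right-hand side amounts to one more product.

## 5 Attaining the Bound

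Assume that $T$ has $p$ rows and $q\ge p$ columns. Otherwise swap the roles of rows and columns, which changes (2) only by signs.

Algorithm 1 first looks for a few columns whose span is close to every column of $T$. Whenever too many columns are needed, it moves them into the basis and starts the search again. It then builds an entrywise approximation $\hat T$ and uses it to choose the remaining pivots. In the algorithm $T$ always denotes the current scaled tableau, and $\Pi$ is the orthogonal projector onto the span of its columns in $J$.

**Algorithm 1** (restore maximum volume)

**Require:** a basis, $\rho>1$, $0<\delta<1$

1. Set $\varepsilon=(\rho-1)/4$, $r=\lceil\sqrt p/\varepsilon\rceil$, $\theta=11p/r$, $\ell=\lceil11\ln(4n^2/\delta)\rceil$ and $J=\emptyset$.
2. Repeat at most $p$ times:
   - (a) Draw a Gaussian $p\times\ell$ matrix $G$. Let $j$ index a longest column of $G^T(I-\Pi)T$, and compute $T_j$.
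   - (b) If $\|(I-\Pi)T_j\|^2<\theta$, go to line 4. Otherwise add $j$ to $J$.
   - (c) If $|J|=r$, choose $r$ rows $R$ with $(\det T_{RJ})^2\ge\det(T_J^TT_J)/\binom pr$, exchange $R$ for $J$, and set $J=\emptyset$.
3. Compute $\hat T=T$ and go to line 5.
4. Draw a Gaussian $p\times s$ matrix $G$ with $s=36r\ell$. Set $\hat T=\Pi T+s^{-1}GG^T(I-\Pi)T$.
5. While some $|\hat T_{ij}|>\rho-\varepsilon$:
   - (a) Compute row $i$ and column $j$ of $T$. If $|T_{ij}|\le\rho-2\varepsilon$, stop.
   - (b) Subtract $T_{aj}T_{ib}/T_{ij}$ from $\hat T_{ab}$ for all $a\ne i$, $b\ne j$. Update the basis at $(i,j)$, and give row $i$ and column $j$ of $\hat T$ their exact new values.

**Theorem 5.1.** *Algorithm 1 terminates, and it succeeds with probability at least $1-\delta$. If it makes $N$ updates, then it increases the volume by a factor of at least $\min\{2,(\rho+1)/2\}^N$, and its number of solves is*

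$$O\!\left(\Big(1+\frac{\sqrt p}{\rho-1}+N\Big)\log\frac n\delta\right).$$

*Proof.* The rows in line 2(c) can be found without solves by deleting rows of $T_J$ one at a time, in the manner of [7]. If $t>r$ rows remain, the Cauchy–Binet formula shows that some deletion keeps a fraction $(t-r)/t$ of the Gram determinant. These fractions multiply to $1/\binom pr$.

The Gram determinant of $T_J$ is the product of the squared distances tested in line 2(b). Hence

$$(\det T_{RJ})^2\ge\frac{\theta^r}{\binom pr}\ge\Big(\frac{11}{\mathrm e}\Big)^r>4^r.$$

Gaussian elimination on $T_{RJ}$ carries out the exchange as $r$ updates, and together they multiply the volume by more than $2^r$. Each update in line 5 multiplies it by more than $\rho-2\varepsilon=(\rho+1)/2$. This proves termination and the claim about the volume.

Line 2 makes at most $N+r$ passes, each with $\ell+1$ solves. Line 3 takes $p$ solves and is reached only after $p$ passes. Line 4 takes at most $r+s$ solves, and line 5 at most $2N+2$. The total is $O((N+r)\ell)$.

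It remains to bound the probability of failure. We use the Chernoff bounds

$$\Pr\big(\chi^2_\ell/\ell\notin[\tfrac12,2]\big)\le2\mathrm e^{-\ell/11},\qquad\Pr\big(|\chi^2_s/s-1|>t\big)\le2\mathrm e^{-st^2/8}\quad(0<t\le1).$$

Each pass draws a new $G$, and $pq\le n^2/4$. Except with probability $2pq\,\mathrm e^{-\ell/11}\le\delta/8$, every squared column norm computed in line 2(a) is therefore between $\ell/2$ and $2\ell$ times that of the same column of $(I-\Pi)T$. In that event, on entry to line 4 every column $x$ of $(I-\Pi)T$ has $\|x\|^2<4\theta$.

The corresponding column of $\hat T-T$ is $Ex$, where $E=s^{-1}GG^T-I$. For $x\ne0$ put $z_\pm=e_i\pm x/\|x\|$. Then

$$e_i^TEx=\tfrac14\|x\|\,(z_+^TEz_+-z_-^TEz_-),\qquad\|z_+\|^2+\|z_-\|^2=4,$$

and $z^TEz$ is distributed as $\|z\|^2(\chi_s^2/s-1)$ for fixed $z$. Take $t=1/(7\sqrt r)$, so that $st^2/8\ge\ell/11$. Except with probability $4pq\,\mathrm e^{-\ell/11}\le\delta/4$,

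$$|\hat T-T|\le t\sqrt{4\theta}\le\sqrt p/r\le\varepsilon.$$

By (2), line 5(b) leaves the error of each entry unchanged or sets it to zero. The bound $|\hat T-T|\le\varepsilon$, which is trivial after line 3, thus persists however many updates follow. The stop in line 5(a) is then never taken, and the loop ends with $|T|\le\rho$. □

Together the two theorems give the cost for every volume gap above $\ln5\rho$.

**Corollary 5.2.** *Let $p\ge128$, $2\le\rho\le\sqrt p/\log_2p$ and $g\ge\ln5\rho$. Let $k^*$ be the least number of steps with which a method succeeds with probability at least $2/3$ from every starting basis of volume gap at most $g$. For absolute constants $c_1,c_2>0$,*

$$c_1\min\Big\{p,\ \frac{\sqrt p}\rho+\frac g{\ln2\rho}\Big\}\le k^*\le c_2\min\Big\{p,\ \Big(\frac{\sqrt p}\rho+g\Big)\log n\Big\}.$$

*Proof.* For the upper bound use either the $2p$ steps of Section 2 or Theorem 5.1 with $\delta=1/3$, where $N\le g/\ln1.5$.

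Theorem 4.1(i) gives $k^*\ge c\sqrt p/\rho$. Now take a tableau with $t=\min\{p,\lfloor g/\ln2\rho\rfloor\}$ diagonal entries equal to $2\rho$ and zeros elsewhere. Its gap is at most $g$, and an update only inverts one of these entries. Hence $k^*\ge t$. The two lower bounds combine to the one stated. □

## 6 Concluding Remarks

Large tableau entries can be located without computing the whole tableau by solves, as hoped in [17], but the saving has a limit. For constant $\rho>1$ and a starting basis of nearly largest volume, $O(\sqrt p\log n)$ solves suffice. No method with $o(\sqrt p)$ steps is reliable on all such inputs. In particular, a heuristic that uses a bounded or polylogarithmic number of solves per update, and whose updates each raise the volume by a fixed factor, cannot guarantee the criterion.

The lower bound is a statement about the methods of Definition 2.1. It does not cover methods that inspect the entries or the sparsity pattern of $A$, or that factorize a distant basis at the price of one step. It also concerns the entrywise criterion itself. The starting bases in Theorem 4.1 already meet the weaker bound $1+\rho^2m(n-m)$ on the condition number.

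The upper bound counts steps only. Algorithm 1 works with a dense matrix $\hat T$ and has large constants, so it shows that the lower bound is nearly sharp rather than offering a practical procedure. The remaining logarithmic factors, and the correct dependence on $\rho-1$ as $\rho$ tends to 1, are left open.
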